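# The Cost of Debiasing a Generative Model: An Efficiency Bound under Limited Access and Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic data from a deep generative model can be debiased by averaging the generator's efficient influence curve (EIC) over real records. However, a generator that is easy to sample need not have an EIC that is easy to evaluate. We show that no correction avoids this difficulty, and we quantify its cost. Consider $n$ held-out records, a generator within chi-square divergence $r^2$ of the truth, where $n^{-1/2}\ll r\ll n^{-1/4}$, and any parameter with a bounded, non-degenerate EIC and a quadratic remainder. Up to a polynomial change in the computing budget, the minimax mean squared error is asymptotically $\sigma^2/n+r^2\kappa^2$. Here $\sigma^2$ is the classical efficiency bound and $\kappa$ is the smallest $L_2$ error with which the EIC can be computed within that budget.

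For the partially linear regression coefficient, with binary exposure and outcome and under overlap, we prove three further results. First, any debiasing algorithm can be turned into a learner of the generator's conditional means, so a polynomial improvement over no correction implies full efficiency in polynomial time. Second, with $N\ge n$ comparably likely covariate patterns and sample access only, root-$n$ debiasing needs exactly order $N\log(nr^2)$ draws, whereas $4n$ conditional draws suffice. Third, if one-way functions exist, some generators admit no polynomial-time reduction of the order of their bias, even when their code is available.

## 1 Introduction

An analysis of synthetic data inherits the errors of the deep generative model (DGM) that produced them. Decruyenaere et al. (2024) proposed to repair this after training. They estimate the generator's bias for a parameter by averaging its efficient influence curve (EIC) over real records, and then shift the synthetic records by that amount. If the generator converges faster than $n^{-1/4}$, root-$n$ inference is restored. The appeal of the proposal is that it is meant to work for any generator.

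The correction does, however, require the EIC *of the generator* to be evaluated at *real* records. For a regression coefficient, the authors do this by sampling the generator conditionally on each observed covariate value. They note that many DGMs cannot be sampled in this way. As possible remedies they mention filtering unconditional draws and learning a conditional sampler, and they also point to methods that avoid an explicit EIC. This leaves open whether the requirement belongs to their particular correction or to every correction. We show that it belongs to every correction that is valid uniformly over a chi-square neighbourhood of the generator.

**Related work.** Klaassen (1987) proved that a locally asymptotically linear estimator exists only if its influence function can be estimated consistently. That result does not address computation, or the effect of an inaccurate influence function. Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) showed that first-order debiasing is minimax optimal when only the accuracy of a pilot estimate is known. They let the pilot be evaluated for free, which is the step at issue here. Automatic methods such as that of Cho et al. (2024) remove the need to derive an EIC, but start from an explicit density estimate.

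Wang et al. (2026) calibrate synthetic data by the difference between a real-data estimate and a synthetic-data estimate, assuming that both are root-$n$ consistent. Our upper bounds use a difference of the same kind, which also appears in indirect inference (Gouriéroux et al., 1993) and prediction-powered inference (Angelopoulos et al., 2023). Conditional and unconditional sampling have been separated for diffusion models (Gupta et al., 2024) and for online learning (Voitovych et al., 2026). Hardness of conditional sampling does not by itself make a single real parameter hard to estimate.

Our proofs borrow three ideas. The decomposition of a function into a computable part and a part that no test detects comes from Impagliazzo (1995) and Trevisan et al. (2009). Its algorithmic form follows Vadhan and Zheng (2013) and Hébert-Johnson et al. (2018). Moment matching for Poisson counts follows Wu and Yang (2016).

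**Contributions.** Under the conditions of Section 2, we establish the following.

1. An efficiency bound, with exact constants, that accounts for the cost of evaluating the EIC. It holds for each individual generator and each parameter (Theorem 1 and Corollary 2).
2. For the regression coefficient with binary exposure and outcome, a polynomial-time equivalence between debiasing and learning conditional means (Theorem 4 and Corollary 5).
3. For the same coefficient, the exact order of the number of unconditional draws needed with $N\ge n$ comparably likely covariate patterns (Theorem 6), and a cryptographic barrier when the generator's code is known (Theorem 7).

Section 2 gives the set-up and Section 3 the general results. Section 4 studies two forms of access to a generator, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Notation and Set-Up

Let $Q$ be the distribution of the fitted generator, which we treat as fixed. The records $O_1,\dots,O_n$ are independent draws from $P$ that were not used in training, with empirical distribution $\mathbb P_n$. We write $\widetilde{\mathbb P}_M$ for the empirical distribution of $M$ fresh draws from $Q$. Further, $Pf=\int f\,dP$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(Q)$. Clipping to $[-c,c]$ is denoted by $[\cdot]_c$.

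All that is known about $P$ is that it lies in
$$\mathcal B_r=\{P\ll Q:\ \chi(P)\le r\},\qquad \chi(P)=\|dP/dQ-1\|.$$
On this set, $|(P-Q)f|\le r\|f\|$ by Cauchy–Schwarz. Asymptotic statements allow $Q$ to vary with $n$ and concern the regime
$$nr^2\to\infty,\qquad nr^4\to0. \tag{1}$$
In this regime the generator is too inaccurate to be used as it is, but accurate enough for a first-order correction.

The generator's bias for a parameter $\theta$ is $b(P)=\theta(P)-\theta(Q)$. We assume that there are a constant $B\ge1$ and an EIC $\phi$ with $Q\phi=0$ such that
$$|\phi|\le B,\qquad \sigma:=\|\phi\|\ge 1/B,\qquad |b(P)-P\phi|\le B\chi(P)^2\quad\text{whenever }\chi(P)\le 1/B. \tag{2}$$

A *debiaser* is a measurable statistic $T(O_1,\dots,O_n,\omega)$ with values in $[-1,1]$. The variable $\omega$ collects all its other randomness, including synthetic draws. It is independent of the real records and its law does not depend on $P$. The risk is
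$$\mathcal R(T)=\sup_{P\in\mathcal B_r}\big[E_P\{T-b(P)\}^2\big]^{1/2}.$$
For small $r$ we have $|b(P)|\le1$, so clipping an unbounded statistic never increases its risk. Making no correction has risk $\sigma r+O(r^2)$. We call $T$ *efficient* if $\sqrt n\,\mathcal R(T)\le\sigma+o(1)$.

Subtracting $\theta(Q)$ turns any estimator of $\theta(P)$ into a debiaser. Our lower bounds therefore also apply to the combined work of a data holder who releases synthetic data and an analyst who studies them.

**Population mean.** Here $\phi(o)=o-\theta(Q)$. Up to a constant it can be evaluated without the generator, so no difficulty arises.

**Linear regression coefficient.** Let $O=(X,A,Y)$ with $A,Y\in\{0,1\}$, and assume *overlap*: $Q(A=a,Y=y\mid X)\ge c_0>0$ for all $a,y$. The coefficient is
$$\theta(P)=\frac{E_P\operatorname{Cov}_P(A,Y\mid X)}{E_P\operatorname{Var}_P(A\mid X)}.$$
Write $\pi=E_Q(A\mid X)$, $\mu=E_Q(Y\mid X)$, $V=E_Q\operatorname{Var}_Q(A\mid X)$ and $\theta_Q=\theta(Q)$. Then
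$$\phi=\frac{z_1-\theta_Qz_2}{V},\qquad z=(z_1,z_2)=\big((A-\pi)(Y-\mu),\ (A-\pi)^2\big).$$
Condition (2) holds with $B$ depending only on $c_0$ (Appendix A.2). Adding $TA$ to each synthetic outcome changes the generator's coefficient to $\theta_Q+T$, so the shifted generator has error exactly $T-b(P)$. We will use the identities
$$V\{\phi(x,0,0)-\phi(x,0,1)\}=\pi(x),\qquad V\{\phi(x,0,0)-\phi(x,1,0)\}=\mu(x)+\theta_Q\{1-2\pi(x)\}. \tag{3}$$

Throughout, $C$ denotes a constant that depends only on $B$ or $c_0$ and may change from line to line.

## 3 Methodology

### 3.1 An efficiency bound for a general parameter

A *section* of $T$ is a function of one record, obtained by fixing $\omega$ and the other $n-1$ records. Evaluating a section costs one run of $T$. Our main result states that every accurate debiaser contains an accurate approximation of the EIC among the combinations of its sections.

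**Theorem 1.** *Assume (2) and put $\eta=(nr^2)^{-1/3}+r$. There is an $\eta_0>0$, depending only on $B$, such that the following hold when $\eta\le\eta_0$.*

*(i) For every debiaser $T$ there are sections $s_1,\dots,s_{n^5}$, signs and a constant $c$ such that $g=[c+n^{-3}\sum_j\pm s_j]_B$ satisfies*
$$\Big(\frac{\sigma^2}{n}+r^2\|\phi-g\|^2\Big)^{1/2}\le(1+C\eta)\,\mathcal R(T)+Cr^2 .$$

*(ii) For every $g$ with $|g|\le B$ and every $M\ge n/\eta$, the debiaser $T_g=[\mathbb P_ng-\widetilde{\mathbb P}_Mg]_1$ satisfies*
$$\mathcal R(T_g)\le(1+C\eta)\Big(\frac{\sigma^2}{n}+r^2\|\phi-g\|^2\Big)^{1/2}+Cr^2 .$$
*The same holds with $Qg$ in place of $\widetilde{\mathbb P}_Mg$.*

To prove (i), we regress $\phi$ on the sections of $T$ and tilt $Q$ in the direction of the residual. This tilt changes $\theta$ by about $r$ times the norm of the residual. It barely changes the mean of $T$, although it may be easy to detect from $n$ records by other means.

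Theorem 1 applies to any notion of cost that behaves well under fixing inputs and taking sums. For concreteness, consider networks of linear and ReLU units with arbitrary real weights, which may depend on $Q$ in any way. Let $\mathcal R_S$ be the infimum of the risk over debiasers given by networks with at most $S\ge1$ edges. Let $\kappa_S$ be the infimum of $\|\phi-g\|$ over such networks $g$ of one record.

**Corollary 2.** *Under (1) and (2), uniformly in $Q$ and $S$,*
$$\mathcal R_S^2\ge\{1-o(1)\}\Big(\frac{\sigma^2}{n}+r^2\kappa_{Cn^5S}^2\Big),\qquad \mathcal R_{CnS}^2\le\{1+o(1)\}\Big(\frac{\sigma^2}{n}+r^2\kappa_S^2\Big).$$

Indeed, the function $g$ in part (i) has at most $Cn^5S$ edges, and $[\mathbb P_n[g]_B-Q[g]_B]_1$ has at most $CnS$ edges when $g$ has $S$. The familiar bound $\sigma^2/n$ is the special case in which the EIC is cheap to compute.

### 3.2 Linear regression coefficient

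We first give a debiaser that needs neither conditional sampling nor the value of $\theta_Q$. Fix a function $F$ on $\mathbb R^2$ with bounded first and second derivatives that equals $u/v$ on $[-1,1]\times[c_0/2,1]$. Let $Z$ be any surrogate for $z$ with values in $[-1,1]^2$. We apply the same ratio estimator, with the same surrogate, to real and to synthetic records:
$$T_Z=F(\mathbb P_nZ)-F(\widetilde{\mathbb P}_MZ).$$

**Proposition 3.** *Assume overlap and $n^{-1/2}\le r\le1/B$. For fixed $Z$ and $P\in\mathcal B_r$, the root mean square of $T_Z-b(P)-(\mathbb P_n-P)\phi$ is at most*
$$C\Big\{|(P-Q)(Z-z)|+r|Q(Z-z)|+\frac{\|Z-z\|}{\sqrt n}+r^2+\frac1{\sqrt M}\Big\}.$$

This has two consequences under (1).

**Learned predictors.** Form $Z$ by substituting $[0,1]$-valued predictors $\hat\pi,\hat\mu$ into $z$. They may be trained on a separate synthetic sample. If $M/n\to\infty$, then $T_Z$ is efficient provided that
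$$r\,\big(\|\hat\pi-\pi\|+\|\hat\mu-\mu\|\big)=o(n^{-1/2}), \tag{4}$$
in root mean square if the predictors are random. Condition (4) is also necessary, in the following sense. Given an efficient debiaser, substitute the function $g$ of Theorem 1(i) for $\phi$ in (3) and solve for $\pi$ and $\mu$. By overlap, the resulting predictors have error at most $C\|\phi-g\|$. They satisfy (4) and cost $O(n^5)$ runs of the debiaser to evaluate.

**Conditional draws.** Attach to every real and synthetic record $k\ge2$ independent draws $(A_j,Y_j)$ from $Q(\cdot\mid X)$, and put
$$Z=\frac1{k(k-1)}\sum_{j\ne j'}\big((A-A_j)(Y-Y_{j'}),\ (A-A_j)(A-A_{j'})\big). \tag{5}$$
Enlarging the records leaves $\chi(P)$ unchanged, and Proposition 3 applies to them. Since $E(Z\mid O)=z$, its first two terms vanish, and $\|Z-z\|\le Ck^{-1/2}$. Taking $k=2$ and $M=n$, we see that $4n$ conditional draws give risk $O(n^{-1/2})$. Efficiency follows when $k$ and $M/n$ diverge, however slowly.

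The predictors obtained from Theorem 1 are only shown to exist. The next theorem finds predictors algorithmically.

**Theorem 4.** *Assume overlap and $r\le1/B$. Suppose that $|E_PT-b(P)|\le\varepsilon$ for all $P\in\mathcal B_r$. There is an algorithm, using only unconditional draws from $Q$ and runs of $T$, that with probability at least $1-p_0$ returns predictors satisfying*
$$\|\hat\pi-\pi\|^2+\|\hat\mu-\mu\|^2\le C(\varepsilon/r+r).$$
*The number of draws, runs and other operations, both for training and for evaluating the predictors, is polynomial in $n$, $1/r$ and $\log(1/p_0)$.*

The algorithm moves the synthetic exposure into the outcome column in a small fraction of records. It then uses the debiaser as a discriminator against the current predictor. Since $A$ is binary, the output is an approximate conditional sampler for $A$ given $X$.

**Corollary 5.** *Consider a class of generators with a common overlap constant, accessed either through unconditional draws or through their code. Let $\ell$ bound the record length, the code length and the time per draw. The following are equivalent, each holding uniformly over the class.*

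*(a) For some $\gamma>0$ and all small $r$, an algorithm using $\mathrm{poly}(\ell,1/r)$ time and real records has risk at most $r^{1+\gamma}$.*

*(b) For every $\delta>0$, predictors with $E(\|\hat\pi-\pi\|^2+\|\hat\mu-\mu\|^2)\le\delta$ can be trained and evaluated in time $\mathrm{poly}(\ell,1/\delta)$.*

*(c) An algorithm running in time $\mathrm{poly}(\ell,n)$ is efficient throughout regime (1).*

**Practical implications.** A data holder without a conditional sampler can regress $A$ and $Y$ on $X$ in a large synthetic sample and use $T_Z$. What matters is the product (4) of the generator's error and the regression error. If no affordable regression method can learn the generator's conditional means, then no other correction of comparable cost, up to polynomial factors, is efficient.

## 4 Case studies

Both case studies concern the regression coefficient. The hard generators in each have $\theta_Q=0$, so revealing this value would not help.

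### 4.1 A generator that can only be sampled

Let $\mathcal Q_N$ consist of the distributions on $\{1,\dots,N\}\times\{0,1\}^2$ whose cell probabilities all lie in $[1/(16N),1/N]$. The debiaser sees the real records and $M$ independent draws from an unknown $Q\in\mathcal Q_N$. Its computing power is unlimited.

**Theorem 6.** *Assume (1) and $N\ge n$, and put $\Lambda=\log(nr^2)$. There are universal constants $0<c_1<c_2$ such that the following hold.*

*(i) If $M\ge c_2N\Lambda$, some debiaser is efficient uniformly over $\mathcal Q_N$.*

*(ii) If $M\le c_1N\Lambda$, then for every debiaser there are $Q\in\mathcal Q_N$ and $P\in\mathcal B_r$ under which $|T-b(P)|\ge n^{-1/2}(nr^2)^{1/4}$ with probability at least $1/2-o(1)$.*

*(iii) If $M+n\le N(nr^2)^{-\gamma}$ for a fixed $\gamma>0$, the conclusion of (ii) holds with the bound $|T-b(P)|\ge c_\gamma r$, for a constant $c_\gamma>0$.*

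The debiaser in (i) keeps the unconditional draws that match each covariate pattern. This filtering remedy is therefore optimal up to a constant, including the logarithmic factor. With $d$ binary covariates and $2^d\ge n$, it needs order $2^d\log(nr^2)$ draws.

### 4.2 A generator whose code is available

Access to a generator's weights and latent variables might be expected to avoid this cost. In general it does not. Here $(Q_\ell)$ is a family of generators with a common overlap constant, sampled by one algorithm in time polynomial in $\ell$. The quantities $n$ and $1/r$ are polynomially bounded in $\ell$ and satisfy (1) as $\ell\to\infty$.

**Theorem 7.** *(i) Suppose that one-way functions secure against polynomial-size circuits exist. Then there are a family $(Q_\ell)$ and a constant $c>0$ such that every polynomial-size family of debiasers has $\mathcal R(T)\ge cr$ for all large $\ell$. The debiasers may depend on the generator's code.*

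*(ii) Suppose that infinitely-often one-way functions do not exist. Then every family $(Q_\ell)$ has an efficient polynomial-time debiaser.*

Apart from the usual gap between these two cryptographic hypotheses, polynomial-time debiasing of all generators is thus equivalent to the non-existence of one-way functions.

## 5 Discussion

Under (1) and (2), the accuracy of a generator is not enough to make it debiasable. Its EIC must also be computable to accuracy $o(n^{-1/2}/r)$, and any shortfall adds $r^2\kappa^2$ to the mean squared error. Methods that never write down an EIC are subject to the same bound whenever their guarantees are uniform over $\mathcal B_r$.

The results have several limitations. They assume held-out records, and they concern the worst case over a chi-square neighbourhood. Further knowledge about $P$, such as smoothness, can make debiasing easier. The overhead $n^5$ is not optimised, and Theorem 4 loses a square root relative to Theorem 1. Only Theorem 1 and Corollary 2 cover general parameters. Finally, the hard generators of Section 4 are constructed for the purpose. They rule out a guarantee for all generators, but do not show that a particular trained GAN or VAE is hard to debias.

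## References

- Angelopoulos, A., Bates, S., Fannjiang, C., Jordan, M. and Zrnic, T. (2023). Prediction-powered inference. *Science*.
- Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Cho, B., Mukhin, Y., Gan, K. and Malenica, I. (2024). Kernel debiased plug-in estimation. *ICML*.
- Decruyenaere, A., Dehaene, H., Rabaey, P., Polet, C., Decruyenaere, J., Demeester, T. and Vansteelandt, S. (2024). Debiasing synthetic data generated by deep generative models. *NeurIPS*.
- Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*.
- Gouriéroux, C., Monfort, A. and Renault, E. (1993). Indirect inference. *J. Appl. Econometrics*.
- Gupta, S., Jalal, A., Parulekar, A., Price, E. and Xun, Z. (2024). Diffusion posterior sampling is computationally intractable. *ICML*.
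- Håstad, J., Impagliazzo, R., Levin, L. and Luby, M. (1999). A pseudorandom generator from any one-way function. *SIAM J. Comput.*
- Hébert-Johnson, Ú., Kim, M., Reingold, O. and Rothblum, G. (2018). Multicalibration. *ICML*.
- Impagliazzo, R. (1995). Hard-core distributions for somewhat hard problems. *FOCS*.
- Impagliazzo, R. and Luby, M. (1989). One-way functions are essential for complexity based cryptography. *FOCS*.
- Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. Preprint.
- Klaassen, C. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. *Ann. Statist.*
- Trevisan, L., Tulsiani, M. and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.
- Vadhan, S. and Zheng, C. (2013). A uniform min-max theorem with applications in cryptography. *CRYPTO*.
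- Voitovych, S., Shetty, A., Golowich, N. and Rakhlin, A. (2026). Learning with simulators: no regret in a computationally bounded world. arXiv:2606.13576.
- Wang, K., Zou, F., Zou, B. and Li, D. (2026). Semiparametric regression with synthetic data: when does distributional accuracy suffice? arXiv:2612.23804.
- Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*.

## A Appendix

### A.1 Derivation of the efficiency bound (Theorem 1)

Put $\alpha=(nr^2)^{-1/3}$. For small $\eta_0$ we have $n^{-1/2}\le r\le 1/B$, and $|b|\le1$ on $\mathcal B_r$. By (2), replacing the target $b(P)$ with $P\phi$ changes any root mean squared error by at most $Br^2$.

**Part (ii).** Let $\kappa=\|\phi-g\|$. Before clipping, $T_g$ has bias $(P-Q)(g-\phi)$ for $P\phi$, which is at most $r\kappa$ in absolute value. Its variance is at most
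$$\frac{Pg^2}{n}+\frac{B^2}{M}\le\frac{(\sigma+\kappa)^2+B^2r+B^2\eta}{n}.$$
Now use $(\sigma+\kappa)^2\le(1+\alpha)\sigma^2+2\kappa^2/\alpha$, together with $1/(\alpha n)=\alpha^2r^2$ and $\sigma\ge1/B$.

**Part (i), step 1: a direction that the sections do not detect.** Let $\mathcal K_0$ be the closed convex hull in $L_2(Q)$ of the functions $\pm n^2s$, where $s$ ranges over the sections of $T$. Let $\mathcal K=\mathbb R+\mathcal K_0$. Let $\varrho$ be the Huber function, with $\varrho(0)=0$ and $\varrho'(u)=[u]_{2B}$.

The map $g\mapsto Q\varrho(\phi-g)$ is convex, continuous and coercive in the additive constant, and $\mathcal K_0$ is weakly compact. It therefore has a minimiser $g^*$ over $\mathcal K$. Put $h=[\phi-g^*]_{2B}$. The first-order condition is
$$\langle h,g-g^*\rangle\le0\qquad\text{for all }g\in\mathcal K.$$
Taking $g=g^*\pm1$ gives $Qh=0$. Taking $g=0$ gives $\langle h,g^*\rangle\ge0$. Since $h(\phi-g^*)\ge h^2$ pointwise,
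$$\langle h,\phi\rangle\ge\|h\|^2,\qquad \langle h,g^*\rangle\le\langle h,\phi\rangle\le2B^2. \tag{6}$$
Taking $g=\pm n^2s$ now shows that every section satisfies
$$|\langle h,s\rangle|\le2B^2/n^2. \tag{7}$$
Finally, $|\phi|\le B$ implies that $|\phi-[g^*]_B|\le\min(|\phi-g^*|,2B)=|h|$ pointwise.

**Step 2: two families of distributions.** Let $t=\min\{(1-\alpha)r/\|h\|,\ 1/(8B)\}$. For $|u|\le\alpha r$, define
$$\frac{dP_{u,\pm}}{dQ}=1+\frac{u\phi}{\sigma}\pm th .$$
These densities are at least $1/2$ when $\eta_0$ is small, and $P_{u,\pm}\in\mathcal B_r$. Moreover, $P_{u,\pm}\phi=\sigma u\pm\beta$, where $\beta=t\langle h,\phi\rangle\in[0,Br]$.

Let $E_{u,\pm}$ denote expectation under $P_{u,\pm}$. Change the law of the records from $P_{u,-}$ to $P_{u,+}$ one record at a time. Each step changes the mean of $T$ by $2t$ times an average of terms $\langle h,s\rangle$ over sections $s$. By (7),
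$$|E_{u,+}T-E_{u,-}T|\le 2nt\cdot2B^2/n^2\le B/(2n).$$
Expanding the square gives
$$\frac12\sum_\pm E_{u,\pm}(T-\sigma u\mp\beta)^2\ \ge\ \frac12\sum_\pm E_{u,\pm}(T-\sigma u)^2+\beta^2-\frac{B^2r}{2n}. \tag{8}$$

For $w\ge-1/2$ we have $1/(1+w)\le1+2|w|$. Hence the Fisher information for $u$ in one record is at most $1+2B^4r$, in either family. Give $u$ the squared-cosine prior on $[-\alpha r,\alpha r]$, whose Fisher information is at most $10/(\alpha r)^2=10n\alpha$. The van Trees inequality (Gill and Levit, 1995) then bounds the prior mean of $E_{u,\pm}(T-\sigma u)^2$ from below by
$$\frac{\sigma^2}{n(1+2B^4r)+10n\alpha}.$$
Averaging (8) over the prior yields
$$\{\mathcal R(T)+Br^2\}^2\ge(1-C\eta)\,\sigma^2/n+\beta^2. \tag{9}$$

If $t=(1-\alpha)r/\|h\|$, then $\beta\ge(1-\alpha)r\|h\|$ by (6). Otherwise $\|h\|\le8Br$. In both cases,
$$r\|h\|\le(1+2\alpha)\beta+8Br^2. \tag{10}$$

**Step 3: finitely many sections.** The function $g^*$ is within $n^{-1/2}$ of a constant $c$ plus a finite convex combination of functions $\pm n^2s$. Sample $n^5$ of these functions independently, according to their weights, and average them. The mean squared $L_2(Q)$ error of this average is at most $n^4/n^5$. Some realisation therefore gives
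$$\Big\|g^*-c-n^{-3}\sum_j\pm s_j\Big\|\le2n^{-1/2}\le2r.$$
Clipping is a contraction, so the function $g$ of the theorem satisfies $\|\phi-g\|\le\|h\|+2r$. Combining this with (9), (10) and the triangle inequality in $\mathbb R^2$ proves (i). ∎

### A.2 The regression coefficient: condition (2) and Proposition 3

**Condition (2).** Overlap gives $c_0\le V\le1/4$. Also $|\theta_Q|\le1$, because $|\operatorname{Cov}(A,Y\mid X)|\le\operatorname{Var}(A\mid X)$ for binary variables. So $\phi$ is bounded. The first identity in (3), together with overlap and $\pi\ge2c_0$, bounds $\sigma$ from below.

Write $w=dP/dQ-1$ and $\bar w=E_Q(w\mid X)$, and let $\pi_P,\mu_P$ be the conditional means under $P$. Then $(1+\bar w)(\pi_P-\pi)=E_Q\{(A-\pi)w\mid X\}$. Splitting according to whether $\bar w\ge-1/2$ gives
$$P(\pi_P-\pi)^2\le2\|w\|^2+\tfrac12Q(\bar w<-1/2)\le4\chi(P)^2,$$
and likewise for $\mu_P$. The numerator of $\theta(P)$ equals $Pz_1-P\{(\pi_P-\pi)(\mu_P-\mu)\}$, and the denominator equals $Pz_2-P(\pi_P-\pi)^2$. The pair is thus $Qz+(P-Q)z+O(\chi(P)^2)$. A Taylor expansion of the ratio around $Qz$ gives (2).

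**Proposition 3.** All $O(\cdot)$ terms below are in root mean square. We have $F(\widetilde{\mathbb P}_MZ)=F(QZ)+O(M^{-1/2})$. Since $r\ge n^{-1/2}$ and $Z$ is bounded, the fourth moment of $(\mathbb P_n-Q)Z$ is at most $Cr^4$. Therefore
$$F(\mathbb P_nZ)=F(QZ)+\nabla F(QZ)\cdot(\mathbb P_n-Q)Z+O(r^2).$$
Replacing $\nabla F(QZ)$ by $\nabla F(Qz)$ costs $O(r|Q(Z-z)|)$. As $\nabla F(Qz)\cdot z=\phi$, the linear term becomes
$$(\mathbb P_n-P)\phi+P\phi+\nabla F(Qz)\cdot\{(P-Q)(Z-z)+(\mathbb P_n-P)(Z-z)\}.$$
Here $P\phi=b(P)+O(r^2)$. Moreover $P|Z-z|^2\le\|Z-z\|^2+Cr\|Z-z\|$, so that $(\mathbb P_n-P)(Z-z)=O(\|Z-z\|/\sqrt n+r^2)$. This proves the bound.

Since $\operatorname{Var}_P\phi\le\sigma^2+Cr$, the debiaser is efficient whenever the bound is $o(n^{-1/2})$ uniformly over $\mathcal B_r$. ∎

### A.3 From a debiaser to conditional means (Theorem 4 and Corollary 5)

Put $\rho=\varepsilon/r+r$. We may assume that $\rho\le1$.

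**Test distributions.** Let $f_1=\pi$ and $f_2=\mu$. For $v\in\{0,1\}$, define the records $e_1(x,v)=(x,0,v)$ and $e_2(x,v)=(x,v,0)$. Let $\tau=\sqrt{c_0}\,r$. For a $[0,1]$-valued function $f$, let
$$P_{j,f}=(1-\tau)Q+\tau\,\mathrm{Law}\{e_j(X,W)\},$$
where $X$ has its distribution under $Q$ and $W\mid X\sim\mathrm{Bernoulli}(f(X))$. The second component has density at most $1/c_0$ with respect to $Q$, so $P_{j,f}\in\mathcal B_r$.

We can sample $P_{j,f}$ whenever we can evaluate $f$. We can also sample $P_{j,f_j}$ without knowing $f_j$, by taking $W$ to be the value of $A$ (for $j=1$) or $Y$ (for $j=2$) in the draw that supplied $X$.

By (2) and (3), with $\psi_1=\pi$ and $\psi_2=\mu+\theta_Q(1-2\pi)$,
$$b(P_{j,f_j})-b(P_{j,f})=-\frac{\tau}{V}\langle\psi_j,f_j-f\rangle+O(r^2). \tag{11}$$

**Random tests.** Choose a position $I$ uniformly from $\{1,\dots,n\}$. Draw the records before $I$ from $P_{j,f_j}$ and those after $I$ from $P_{j,f}$, and draw $\omega$. Let $s(x)\in[-1,1]$ be half the difference between the values of $T$ with $e_j(x,1)$ and with $e_j(x,0)$ in position $I$. Telescoping over the positions gives
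$$E_{P_{j,f_j}}T-E_{P_{j,f}}T=2n\tau\,E_s\langle s,f_j-f\rangle .$$
With (11) and the assumed bias bound, this yields
$$|\langle\psi_j,f_j-f\rangle|\le C\big\{n\,E_s|\langle s,f_j-f\rangle|+\rho\big\}. \tag{12}$$

**The algorithm.** Put $\delta=\rho/n$. Run the following for $j=1$ to obtain $\hat\pi$, and then for $j=2$ to obtain $\hat\mu$. Start from $f=1/2$ and repeat these steps.

1. Draw $L=\lceil\delta^{-1}\log\{C/(p_0\delta^2)\}\rceil$ independent random tests $s$. The candidates are these tests, the function $f$ itself and, if $j=2$, the function $1-2\hat\pi$.
2. For each candidate $t$, estimate $\langle t,f_j-f\rangle$ to within $\delta/2$. To do so, average $t(X)\{A-f(X)\}$ (for $j=1$) or $t(X)\{Y-f(X)\}$ (for $j=2$) over fresh draws from $Q$.
3. If some estimate exceeds $\delta$ in absolute value, replace $f$ by $f\pm\delta t/2$, using the sign of that estimate, and clip to $[0,1]$. Otherwise stop.

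When the estimates are accurate, each update decreases $\|f_j-f\|^2$ by at least $\delta^2/2-\delta^2/4=\delta^2/4$. We may therefore cap the number of updates at $4/\delta^2$. By Hoeffding's inequality, polynomially many draws make all estimates accurate with probability at least $1-p_0/2$.

Call a test *large* if $|\langle s,f_j-f\rangle|>3\delta/2$. By the choice of $L$, with probability at least $1-p_0/2$ a large test is drawn in every round in which large tests have probability above $\delta$. A large test forces an update. At termination we therefore have $E_s|\langle s,f_j-f\rangle|\le5\delta/2$, and each candidate has inner product at most $3\delta/2$ in absolute value. By (12), $|\langle\psi_j,f_j-f\rangle|\le C\rho$.

For $j=1$ this gives
$$\|\pi-f\|^2=\langle\psi_1,\pi-f\rangle-\langle f,\pi-f\rangle\le C\rho.$$
For $j=2$ it gives
$$\|\mu-f\|^2=\big\langle\psi_2-f-\theta_Q(1-2\hat\pi)-2\theta_Q(\hat\pi-\pi),\ \mu-f\big\rangle\le C\rho+2\|\hat\pi-\pi\|\,\|\mu-f\|,$$
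so $\|\mu-f\|^2\le C\rho$ as well.

A predictor is evaluated by replaying the updates with the stored records and stored values of $\omega$. This takes $O(\delta^{-2})$ runs of $T$, and $1/\delta\le n/r$. Rounding $\tau$ and $\delta$ down to powers of two changes only constants and permits exact arithmetic. This proves Theorem 4.

**Corollary 5.** For (a)⇒(b), apply Theorem 4 with $\varepsilon=r^{1+\gamma}$, taking $r$ and $p_0$ polynomially small in the required accuracy. For (b)⇒(c), use predictors with expected squared error $1/n$ and $M=n^2$ in Proposition 3. For (c)⇒(a), take $n=\lfloor r^{-3}\rfloor$, which gives risk $O(r^{3/2})$. ∎

### A.4 The number of unconditional draws (Theorem 6)

**Part (i).** Use half of the draws to construct $Z$ and the other half in $T_Z$. Let $K_x$ be the number of draws in the first half with $X=x$. If $K_x\ge2$, define $Z(x,\cdot,\cdot)$ by (5), using these draws. Otherwise set it to zero. For large $c_2$, a Chernoff bound gives $\Pr(K_x<\Lambda)\le e^{-2\Lambda}$.

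Given the counts, different patterns contribute independently. When $K_x\ge2$, the value $Z(x,a,y)$ is unbiased for $z(x,a,y)$, with variance at most $C/K_x$. Hence $E\|Z-z\|^2\le C/\Lambda$.

Put $d_x=\sum_{a,y}|(P-Q)(x,a,y)|$. By Cauchy–Schwarz, $\sum_xd_x^2/Q(X=x)\le r^2$. Given the counts, the mean of $(P-Q)(Z-z)$ has norm at most
$$C\sum_{x:K_x<2}d_x\le Cr\,Q(K_X<2)^{1/2},$$
and its variance is at most $C\sum_xd_x^2\le Cr^2/N$. The same argument applies to $Q(Z-z)$, without the factor $r$. Thus
$$E|(P-Q)(Z-z)|^2+r^2E|Q(Z-z)|^2\le Cr^2(e^{-2\Lambda}+1/N)=o(1/n).$$
Since $M/n\to\infty$, Proposition 3 gives efficiency.

**Parts (ii) and (iii): the prior.** Extra draws can be ignored, so we may replace $M$ by $\max(M,n)$. Fix an integer $D\ge1$. Independently for each $x$, let $\varphi_x$ be uniform on a full period of the cosine, and put
$$\xi_x=\cos\varphi_x,\qquad h_x=\cos D\varphi_x,\qquad \nu_x=1+\xi_x/2.$$
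Then $E(h_x\xi_x^j)=0$ for $0\le j<D$. Define the intensities
$$q(x,0,y)=\frac1{4N},\qquad q(x,1,y)=\frac{\nu_x}{4N},\qquad p_\pm(x,a,y)=q(x,a,y)\{1\pm r(1-a)(2y-1)h_x\}.$$
They have a common total mass $m_\xi\in[3/4,5/4]$. Let $Q$ and $P_\pm$ be their normalisations. Then $Q\in\mathcal Q_N$, $P_\pm\in\mathcal B_r$ and $\theta_Q=0$.

**Separation.** Under both $Q$ and $P_\pm$, the conditional mean of $A$ is $\pi_x=1-2/(4+\xi_x)$. The numerator of $\theta(P_\pm)$ is
$$E_{P_\pm}\{(A-\pi)(Y-1/2)\}=\mp\frac{r}{4m_\xi}\cdot\frac1N\sum_x\pi_xh_x,$$
and its denominator is at most $1/4$. The Fourier coefficients of $1/(4+\cos\varphi)$ give
$$E(\pi_xh_x)=-2(\sqrt{15}-4)^D/\sqrt{15},$$
whose absolute value exceeds $8^{-D}/2$. Suppose that $8^{-D}\sqrt N\to\infty$. By Chebyshev's inequality, with probability tending to one, $b(P_+)$ and $b(P_-)$ have opposite signs determined by $D$, and both have absolute value at least $r8^{-D}/4$.

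**Indistinguishability.** Give the debiaser Poisson processes with intensities $2Mq$ and $2np_\pm$. With probability tending to one, these contain at least $M$ and $n$ points, from which the original samples can be extracted. Under the prior, different patterns $x$ are independent.

For one pattern, the informative data are the following.

- The total number $K\sim\mathrm{Poisson}(\lambda\nu)$ of real and synthetic records with $A=1$, where $\lambda=(M+n)/N$.
- The signs $\epsilon_i=2Y_i-1$ of the $J\sim\mathrm{Poisson}(n/N)$ real records with $A=0$.

Compare this with the null experiment in which those signs are fair coins. The likelihood ratio is $E\{\prod_{i\le J}(1\pm r\epsilon_ih)\mid K\}$, where the expectation is over $h$. Put $\zeta=E\{E(h\mid K)^2\}$. By orthogonality of products of signs, and because $E\binom Jj=(n/N)^j/j!$, the second moment of the likelihood ratio is
$$\sum_{j\ge0}\frac{(nr^2/N)^j}{j!}\,E\{E(h^j\mid K)^2\}\le1+\frac{nr^2}{N}\zeta+\Big(\frac{nr^2}{N}\Big)^2 .$$
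Multiplying over the $N$ patterns, and using $N\ge n$, the chi-square divergence of either mixture from the null is at most
$$\exp(nr^2\zeta+nr^4)-1. \tag{13}$$

To bound $\zeta$, let $f_\xi$ be the Poisson mass function with mean $\lambda(1+\xi/2)$. Since $|h|\le1$, we have $\zeta\le\sum_k|E\{hf_\xi(k)\}|$. Also $\sum_kf_\xi(k)f_{\xi'}(k)/f_0(k)=e^{\lambda\xi\xi'/4}$. Cauchy–Schwarz and the vanishing moments give, for $\lambda\le D$,
$$\zeta^2\le\sum_k\frac{[E\{hf_\xi(k)\}]^2}{f_0(k)}=\sum_{j\ge D}\frac{(\lambda/4)^j}{j!}\{E(h\xi^j)\}^2\le2(\lambda/D)^D. \tag{14}$$
If $nr^2\zeta\to0$, then (13) and (1) show that the total variation distance between the two mixtures tends to zero. The sign of $T$ is then wrong with probability at least $1/2-o(1)$ under one of them. On that event, the error is at least $r8^{-D}/4$.

**Choice of $D$.** For (ii), take $D=\lfloor\Lambda/9\rfloor$ and $c_1=e^{-21}/9$. Eventually $\lambda\le e^{-20}D$, so (14) gives $nr^2\zeta\le\sqrt2\,e^{\Lambda-10D}\to0$. Since $(\log8)/9<1/4$, eventually $8^{-D}/4\ge(nr^2)^{-1/4}$. In particular $8^{-D}\sqrt N\to\infty$, and the error is at least $r(nr^2)^{-1/4}=n^{-1/2}(nr^2)^{1/4}$.

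For (iii), take a fixed $D>2/\gamma$. Then $\lambda\le2e^{-\gamma\Lambda}$, and (14) again gives $nr^2\zeta\to0$. The claim holds with $c_\gamma=8^{-D}/4$. ∎

### A.5 Generators with known code (Theorem 7)

**Part (i).** By Håstad et al. (1999), the hypothesis gives a polynomial-time map $G:\{0,1\}^\ell\to\{0,1\}^{2\ell}$ whose output on a uniform seed is indistinguishable from uniform by polynomial-size circuits.

Define $Q_\ell$ as follows. Draw a fair bit $H$. Let $X$ be the output of $G$ on a uniform seed if $H=1$, and uniform on $\{0,1\}^{2\ell}$ otherwise. Draw $A\sim\mathrm{Bernoulli}(1/4+H/2)$, and let $Y$ be an independent fair bit. Overlap holds with $c_0=1/8$.

Given $X$, the probability that $H=1$ is zero outside the range of $G$ and at least $1/(1+2^{-\ell})$ inside it. Hence $\|\pi-1/2\|^2\to1/16$. For every polynomial-size predictor $f$ with values in $[0,1]$, pseudorandomness gives
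$$\langle f-\tfrac12,\pi-\tfrac12\rangle=\tfrac18\big[E\{f(X)\mid H=1\}-E\{f(X)\mid H=0\}\big]\to0 .$$
Therefore $\|f-\pi\|^2\ge1/16-o(1)$.

Suppose that $\mathcal R(T)<cr$ for infinitely many $\ell$. For these $\ell$, Theorem 4 with $\varepsilon=cr$ produces polynomial-size predictors with $\|\hat\pi-\pi\|^2\le C(c+r)$. For small $c$ this is a contradiction.

**Part (ii).** We use the theorem of Impagliazzo and Luby (1989). If infinitely-often one-way functions do not exist, then for every polynomial-time map $\Phi$ and every polynomial $q$ there is a probabilistic polynomial-time algorithm $\mathcal I$ with the following property. For all large $\ell$ and a uniform seed $U$, the pairs $(U,\Phi(U))$ and $(\mathcal I(\Phi(U)),\Phi(U))$ are within total variation distance $1/q(\ell)$.

Let $\Phi$ map the generator's seed to $X$, and take $q(\ell)\ge n$. Given $x$, run the generator on the seed $\mathcal I(x)$ and read off $(A,Y)$. The conditional means of these outputs are within $1/q(\ell)$ of $\pi$ and $\mu$ in $L_1(Q)$, and hence also in squared $L_2(Q)$ norm. Averaging $q(\ell)$ runs, with random coins drawn once and stored, gives predictors with expected squared error $O(1/n)$. They satisfy (4), so Proposition 3 with $M=n^2$ gives an efficient polynomial-time debiaser. ∎
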